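# Error Accumulation in Sequential $\mathcal H_\infty$ Coarsening of RC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential graph coarsening merges two cells of a network at a time and bounds the final $\mathcal H_\infty$ error by the sum of the step errors. We ask how large this sum can become. We consider RC networks with grounded capacitors, a fixed number of collocated inputs and outputs, and condition number at most a fixed $\kappa>1$, and we measure errors relative to the system norm. After $N$ merges in any order the sum is $O(\log N)$, whereas $N$ general projections that each remove one state can make it a power of $N$. If the merges form $L$ rounds, as in multilevel coarsening, the worst-case growth is $L^{\alpha+o(1)}$ with $\alpha=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$. Every partition can be reached in one round. The sum is then at most a constant times the true error raised to any fixed power below $1/2$, independently of the network size. The main tool is a maximal inequality of Doob type for the temperature fields of successively contracted networks.

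## I. Introduction

Many error bounds in model reduction are obtained by removing one state at a time and adding the step errors. The bound for balanced truncation is the standard example [3]. For a network, the natural step is to merge two clusters, since the reduced model is then again a network. Clustering reductions and their errors are studied in [4]–[6], and multilevel methods perform such merges in rounds [7], [8].

Leiter and Zelazo [1], [2] develop this approach for orthogonal projections that preserve the input and output nodes. They factor a projection into *singleton* steps and bound the true error $J$ by the sum $U$ of the step errors. In [1], $U$ serves both as a design objective and as a certificate for greedy coarsening, and the case $U=J$ is characterized. For positively dominated rank-one steps, such as node deletions, $U$ equals the trace of the final dc error [1, Remark 3]. Merges need not be positively dominated. The authors note that the bound can become more conservative as steps accumulate, and to our knowledge no growth rate has been given.

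The closest general results concern quasi-orthogonality of nested Galerkin approximations. Feischl [9] bounds the sum of $N$ squared increments by $O(N^{1-c})$ times the squared error, for some $c>0$. Gantumur [10] gives an explicit exponent, and Feischl and Niederkofler [11] treat nonlinear problems. At a fixed frequency, such results bound the summed step errors by a power of $N$. We show that a power is unavoidable for general subspaces, but that merges accumulate error only logarithmically.

We prove four results. They concern RC networks with grounded capacitors, $m$ collocated interface nodes and condition number at most $\kappa>1$, and they involve the exponents

$$
\alpha=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}<\frac12,\qquad
\beta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa}<1. \tag{1}
$$

In this summary $\|\Sigma\|_\infty=1$, $\delta>0$ is arbitrarily small, and constants depend on $\kappa$ and $\delta$.

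(i) The pointwise maximum of the steady-state temperature fields along a merge sequence has at most twice the energy norm of the original field. Consequently $U=O(m\log N)$ for every order of $N$ merges, with an explicit constant.

(ii) More precisely, $U=O(m(\log N)^{\beta+\delta}J^{1/2-\delta})$. For $L$ rounds, $U=O(mL^{\alpha+\delta}J^{1/2-\delta})$.

(iii) Over graph contractions of a given order, the least sequence bound $V^\star$ and the least true error $J^\star$ satisfy $V^\star=O(m(J^\star)^{1/2-\delta})$, whatever the size of the network.

(iv) The exponent $\alpha$ for rounds is optimal, and no exponent of $J$ above $1/2$ is valid in (ii) for all $\kappa$. General singleton projections can give $U\geq cN^{\alpha-\delta}$.

The problem is set up in Section II. Result (i) is proved in Section III, results (ii) and (iii) in Section IV, and result (iv) in Section V. Section VI states what remains open.

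*Notations.* Absolute values, maxima and the order $\geq$ act entrywise on vectors and matrices, and $\succeq$ is the semidefinite order. The Euclidean and spectral norms are $\|\cdot\|$, the imaginary unit is $j$, and $\mathbf 1_X$ is the indicator of a set $X$. We write $x\lesssim y$ if $x\leq Cy$ with $C$ depending only on $\kappa$ and $\delta$.

## II. Sequential Coarsening and Problem Formulation

### A. RC Networks and Singleton Sequences

An *RC network* on $n$ nodes has capacitances $c_i>0$ to ground and a conductance matrix $G=G^T\succ0$ with nonpositive off-diagonal entries and nonnegative row sums. Distinct nodes $i,i'$ are adjacent if $[G]_{ii'}<0$. Put $C_{\rm th}=\operatorname{diag}(c_i)$ and $c(X)=\sum_{i\in X}c_i$, and let $S$ select the $m$ interface nodes. As in the thermal model of [1], the transfer matrix is

$$
\hat\Sigma(s)=B^T(sI+H)^{-1}B,\qquad H=C_{\rm th}^{-1/2}GC_{\rm th}^{-1/2},\qquad B=C_{\rm th}^{-1/2}S.
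$$

The realization need not be minimal. The *condition number* of the network is that of $H$, and we assume it is at most $\kappa$. Rescaling frequency and gain does not change relative errors, so we normalize

$$
I\preceq H\preceq\kappa I,\qquad \|B\|=1.
$$

Then $1/\kappa\leq\|\Sigma\|_\infty\leq1$. Let $d(s)$ be the distance from $s$ to $\Lambda=[-\kappa,-1]$.

A *singleton sequence* is a chain $\mathbb R^n=\mathcal W_0\supset\dots\supset\mathcal W_N$, $N\geq1$, in which each subspace has codimension one in its predecessor. It is *interface invariant* if $\operatorname{im}B\subseteq\mathcal W_N$. With an orthonormal basis $P_k$ of $\mathcal W_k$, define

$$
R_k(s)=P_k(sI+P_k^THP_k)^{-1}P_k^T,\qquad \hat\Sigma_k=B^TR_kB,\qquad E_k=\hat\Sigma_{k-1}-\hat\Sigma_k.
$$

All poles lie in $\Lambda$, and $\|R_k(s)\|\leq1/d(s)$. The sequence bound of [1, Proposition 2] is

$$
J:=\|\Sigma-\Sigma_N\|_\infty\ \leq\ U:=\sum_{k=1}^N\|E_k\|_\infty .
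$$

### B. Merge Sequences

**Definition 1 (Merges and rounds).** A *merge sequence* consists of partitions $\pi_0,\dots,\pi_N$ of the nodes. The cells of $\pi_0$ are single nodes, and $\pi_k$ is obtained by joining two cells $X_k,Y_k$ of $\pi_{k-1}$. Its retained subspaces are

$$
\mathcal W_k=\{C_{\rm th}^{1/2}T:\ T\text{ is constant on each cell of }\pi_k\}.
$$

An *edge merge* joins adjacent cells. A *round* is a run of consecutive merges, each of which involves at least one cell that was present at the start of the run.

Each $\Sigma_k$ is an RC network on the quotient graph. Contracting a matching, one edge at a time, is a round. Any coarser partition can also be reached in one round: grow each target cell by absorbing its subcells one at a time. If the target cells are connected, edge merges suffice.

**Problem 1 (Accumulation of step errors).** How large can $U$ be for a merge sequence, in terms of the number of merges, the number of rounds, and the true error $J$?

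The answer must depend on the condition number, and it cannot be read off at dc.

**Example 1.** Take the path $0,1,\dots,N+1$ with interface node $0$ and $c_i=t^i$. Node $1$ has unit conductances to node $0$ and to ground. The other edges have conductance $g$, and there is no other path to ground. Absorb nodes $2,\dots,N+1$ into the cell of node $1$, in this order. Every $\Sigma_k$ has dc gain $2=\|\Sigma\|_\infty$, so every $E_k(0)$ vanishes. For imaginary $s\neq0$,

$$
\lim_{g\to0}\hat\Sigma_k(s)=\Big(s+\frac{1+s\bar c_k}{2+s\bar c_k}\Big)^{-1},\qquad \bar c_k=t+\dots+t^{k+1}.
$$

At $s=jt^{-k-1/2}$, these limits for $\Sigma_{k-1}$ and $\Sigma_k$ tend to $2$ and $1$ as $t\to\infty$. Thus, without a bound on $\kappa$, a single round can have $U\geq N/2$.

## III. Structure and Analysis of Merge Sequences

We first record identities valid for every singleton sequence. We then use two properties particular to partitions: their subspaces are closed under pointwise maxima, and their cells are nested.

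### A. The Step Errors

Let $q_k$ be a unit vector in $\mathcal W_{k-1}$ orthogonal to $\mathcal W_k$, and put $\Phi(s)=sI+H$.

**Lemma 1.** Every singleton sequence has the following properties for $s\notin\Lambda$.

(a) If $k\leq l$, then $R_k\Phi R_l=R_l\Phi R_k=R_l$.

(b) For real $x\notin\Lambda$, $v\in\mathbb C^n$ and $k_0<k_1<\cdots$,

$$
\sum_\ell\|(R_{k_{\ell-1}}-R_{k_\ell})(x)v\|^2\leq\|v\|^2/d(x)^2 .
$$

(c) With $\Delta_k=q_k^TR_{k-1}q_k$,

$$
\|E_k(s)\|=\frac{\|q_k^TR_{k-1}(s)B\|^2}{|\Delta_k(s)|},\qquad
|\Delta_k(s)|\geq\frac{d(s)}{(|s|+\kappa)^2},\qquad
|\Delta_k(j\omega)|\geq\frac1{\sqrt2\,|j\omega+\kappa|}.
$$

*Proof.* The matrix $R_k\Phi$ is the identity on $\mathcal W_k$. This and transposition give (a).

For real $x\notin\Lambda$, one of $\pm\Phi(x)$ is $\succeq d(x)I$. In the corresponding inner product, $R_k(x)v$ is the orthogonal projection of $R_0(x)v$ onto $\mathcal W_k$. By Pythagoras, $d(x)$ times the sum in (b) is at most $|v^*R_0(x)v|\leq\|v\|^2/d(x)$.

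For one discarded direction, the product form [1, Theorem 2] states that $E_k=zz^T/\Delta_k$ with $z=B^TR_{k-1}q_k$. This gives the equality in (c). By the spectral theorem, $\Delta_k=\sum_ip_i/(s+\lambda_i)$ with $\lambda_i\in[1,\kappa]$ and a probability vector $p$. Hence

$$
\overline{\Delta_k}=(s+\tilde\lambda)\sum_i\frac{p_i}{|s+\lambda_i|^2}
$$

for a weighted mean $\tilde\lambda$ of the $\lambda_i$, which gives the first bound. For $s=j\omega$, the numbers $1/(s+\lambda_i)$ lie in one quadrant and have modulus at least $1/|s+\kappa|$. Projecting onto the bisector of the quadrant gives the second bound. ∎

### B. A Maximal Inequality for Contracted Networks

**Theorem 1 (Maximal inequality).** Let $M=M^T\succ0$ have nonpositive off-diagonal entries, and let $\pi_0,\dots,\pi_N$ be a merge sequence. Given $T_0\in\mathbb R^n$, let $T_k$ be its $M$-orthogonal projection onto the vectors that are constant on the cells of $\pi_k$. Then $F=\max_kT_k$ satisfies

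$$
F^TMF\leq4\,T_0^TMT_0 .
$$

*Proof.* Put $F_k=\max_{l\geq k}T_l$ for $k\leq N$, $F_{N+1}=0$, and $V_k=F_k-F_{k+1}$. The vector $V_k$ is constant on the cells of $\pi_k$, so $V_k^TMT_0=V_k^TMT_k$.

For $k<N$, the vectors $V_k$ and $F_k-T_k$ are nonnegative. Their supports are disjoint, because the running maximum can increase only where it equals $T_k$. The sign pattern of $M$ therefore gives $V_k^TM(F_k-T_k)\leq0$. This also holds for $k=N$, where $F_N=T_N$. Hence

$$
V_k^TMT_0\geq V_k^TMF_k
=\tfrac12\big(F_k^TMF_k-F_{k+1}^TMF_{k+1}+V_k^TMV_k\big).
$$

Summing over $k$ gives $F^TMT_0\geq\frac12F^TMF$. The Cauchy–Schwarz inequality completes the proof. ∎

For diagonal $M$ the $T_k$ form a reversed martingale, and Theorem 1 is Doob's $L^2$ inequality with its classical constant. Testing against the running maximum is adapted from pathwise proofs of that inequality [12]. For general $M$, a merge can change the temperature at every node, and the sign pattern is what preserves the argument.

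### C. The Logarithmic Sequence Bound

For a sequence of $N$ merges divided into $L$ rounds, define

$$
w_k=\frac{c(X_k)c(Y_k)}{c(X_k)+c(Y_k)},\qquad D=1+\min\{\tfrac12\ln(N+1),\,L\}.
$$

One may always take $L=N$.

**Lemma 2 (Counting merges).** For $F\geq0$, let $\mu_k=\max\{\min_{X_k}F,\min_{Y_k}F\}$. Then $\sum_kw_k\mu_k^2\leq D\,F^TC_{\rm th}F$.

*Proof.* We show that, for every node set $Z$, the merges with $X_k\subseteq Z$ or $Y_k\subseteq Z$ have total weight $\sum w_k\leq Dc(Z)$. The lemma follows by taking $Z=\{i:F(i)^2>t\}$ and integrating over $t>0$. Note that $w_k\leq\min\{c(X_k),c(Y_k)\}$.

Suppose exactly one of the two cells lies in $Z$. No later cell that meets it lies in $Z$. The cells of this kind are therefore pairwise disjoint, and their merges contribute at most $c(Z)$.

Now consider the merges with both cells in $Z$. Within a round, each uses up a different cell from the start of that round. They therefore contribute at most $Lc(Z)$. Alternatively, $\ln x\geq1-1/x$ gives

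$$
2w_k\leq c(X_k)\ln\frac{c(X_k\cup Y_k)}{c(X_k)}+c(Y_k)\ln\frac{c(X_k\cup Y_k)}{c(Y_k)} .
$$

Summed over these merges, the right side telescopes to $\sum_{i\in Z}c_i\ln(c(Z_i)/c_i)$, where $Z_i$ is the largest cell of the sequence with $i\in Z_i\subseteq Z$. The distinct $Z_i$ partition $Z$ and have at most $N+1$ nodes each. By concavity of the logarithm, the last sum is at most $c(Z)\ln(N+1)$. ∎

**Proposition 1.** Consider a merge sequence, $v\in\mathbb C^n$ and $\sigma>-1$. Then

$$
|R_k(s)v|\leq\frac{\kappa+\sigma}{|s+\kappa|}\,R_k(\sigma)|v|\qquad\text{if }|s+\kappa|\geq\kappa+\sigma, \tag{2}
$$

$$
\sum_{k=1}^N\big(|q_k|^TR_{k-1}(\sigma)|v|\big)^2\leq\frac{16D}{1+\sigma}\,|v|^TR_0(\sigma)|v|. \tag{3}
$$

*Proof.* The matrices $K=\kappa I-H$ and $\Pi_k=P_kP_k^T$ are entrywise nonnegative, and $\|K\|\leq\kappa-1$. Thus (2) follows termwise from

$$
R_k(s)=\sum_{l\geq0}\frac{(\Pi_kK)^l\Pi_k}{(s+\kappa)^{l+1}} .
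$$

The fields $T_k=C_{\rm th}^{-1/2}R_k(\sigma)|v|\geq0$ are the projections in Theorem 1 for $M=G+\sigma C_{\rm th}\succeq(1+\sigma)C_{\rm th}$. Let $F=\max_kT_k$. Up to sign,

$$
q_k=\sqrt{w_k}\,C_{\rm th}^{1/2}\Big(\frac{\mathbf 1_{X_k}}{c(X_k)}-\frac{\mathbf 1_{Y_k}}{c(Y_k)}\Big).
$$

Since $T_{k-1}\leq F$ is constant on $X_k$ and on $Y_k$, we have $|q_k|^TC_{\rm th}^{1/2}T_{k-1}\leq2\sqrt{w_k}\,\mu_k$. By Lemma 2, the left side of (3) is at most $4D\,F^TMF/(1+\sigma)$. Theorem 1 now gives (3). ∎

**Theorem 2 (Logarithmic accumulation).** In an RC network with condition number at most $\kappa$, every sequence of $N$ merges in $L$ rounds satisfies

$$
U\leq23\,\kappa\,\big(1+\min\{\tfrac12\ln(N+1),\,L\}\big)\operatorname{trace}\hat\Sigma(0).
$$

*Proof.* The columns $b$ of $B$ are nonnegative. Lemma 1(c) and (2) with $\sigma=0$ give, for every $\omega$,

$$
\|E_k(j\omega)\|\leq\frac{\sqrt2\,\kappa^2}{|j\omega+\kappa|}\sum_b\big(|q_k|^TR_{k-1}(0)b\big)^2 .
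$$

Take the supremum over $\omega$, sum over $k$, and use (3) and $16\sqrt2<23$. ∎

**Remark 1.** Since $\operatorname{trace}\hat\Sigma(0)\leq m\|\Sigma\|_\infty$, the relative bound is $O(m\kappa\log N)$. It holds for any rule that selects the merges, including the greedy rule of [1, Algorithm 1]. It also holds when the inputs and outputs are different subsets of the interface, with $\hat\Sigma(0)$ taken over the whole interface, because the step errors are then submatrices of the $E_k$.

## IV. Bounds in Terms of the True Error

Theorem 2 does not improve when the reduced model is accurate. We now transfer information from the real axis, where the increments are orthogonal, to a neighborhood of the imaginary axis.

For $\operatorname{Im}s>0$, let $d\nu_s(x)=\operatorname{Im}s\,dx/(\pi|x-s|^2)$ be the Poisson measure. The measure of an interval is $1/\pi$ times the angle it subtends at $s$. For $0<x_1<x_2$, maximizing $\arctan(\omega/x_1)-\arctan(\omega/x_2)$ gives

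$$
\max_{\omega>0}\nu_{j\omega}([-x_2,-x_1])=\frac1\pi\arcsin\frac{x_2-x_1}{x_2+x_1}, \tag{4}
$$

attained at $\omega=\sqrt{x_1x_2}$. This is the source of the exponents (1).

**Lemma 3 (Transfer from the real axis).** Let $y=(R_k-R_l)v$ with $\|v\|\leq1$. Let $\operatorname{Im}s>0$, and let $X\subseteq\mathbb R$ be measurable with $p=\nu_s(X)>0$. Then

$$
\|y(s)\|^2\leq e^{1+32/\sqrt{d(s)}}\Big(\int_X\|y(x)\|^2\,d\nu_s(x)\Big)^{p}.
$$

The proof, in Appendix A, uses a classical argument for Kolmogorov's conjugate-function inequality [13].

**Theorem 3 (Accumulation relative to the true error).** Fix $\kappa>1$ and $\delta\in(0,1/2)$. In an RC network with $m$ interface nodes and condition number at most $\kappa$, every sequence of $N$ merges in $L$ rounds satisfies

$$
\frac{U}{\|\Sigma\|_\infty}\lesssim m\,\Xi\,\Big(\frac{J}{\|\Sigma\|_\infty}\Big)^{1/2-\delta},
\qquad \Xi=\min\big\{(\ln(N+1))^{\beta+\delta},\ L^{\alpha+\delta}\big\}.
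$$

*Proof.* We bound $\sum_k\|E_k(s)\|$ on a contour around $\Lambda$ and then apply Cauchy's formula. By conjugation and continuity, it suffices to prove pointwise bounds for $\operatorname{Im}s>0$.

For $\sigma\in(-1,0)$, let $\mathcal D=\{|s+\kappa|\leq\kappa+\sigma\}$. This disk contains $\Lambda$ and lies in the open left half-plane. Outside it, $d(s)\geq1+\sigma$. Define

$$
h_1(s)=2\nu_s([-2\kappa-\sigma,\sigma]),\qquad h_2(s)=\nu_s([-\kappa-1-\sigma,\sigma]).
$$

By (4), we can fix $\sigma$ so close to $-1$ that $h_1\leq\beta+\delta/2$ and $h_2\leq\alpha+\delta/2$ on the imaginary axis. For a fixed $v\in\mathbb C^n$, put

$$
\Psi_v(s)=\sum_{k=1}^N|q_k^TR_{k-1}(s)v|^2 .
$$

Proposition 1 gives

$$
\Psi_v(s)\lesssim D\,\|v\|^2/|s+\kappa|^2\qquad\text{for }|s+\kappa|\geq\kappa+\sigma. \tag{5}
$$

*Arbitrary orders.* Since $q_k^TR_k=0$, Lemma 1(b) gives $\Psi_v(x)\lesssim\|v\|^2$ for real $x$ outside $\mathcal D$. In the upper half-plane minus $\mathcal D$, the function $\log\Psi_v$ is subharmonic and bounded above. The bounded harmonic function $h_1$ equals $1$ on the bounding semicircle and $0$ on the two real rays. The two-constants theorem [14] and (5) give

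$$
\Psi_v(s)\lesssim D^{h_1(s)}\|v\|^2. \tag{6}
$$

*Rounds.* Let the rounds end at $k_1<\dots<k_L=N$, let $k_0=0$, and set $y_\ell=(R_{k_{\ell-1}}-R_{k_\ell})v$. If merge $k$ belongs to round $\ell$, Lemma 1(a) gives

$$
q_k^TR_{k-1}v=q_k^TR_{k-1}\Phi y_\ell. \tag{7}
$$

Apply (5) to the quotient network at the start of this round, with the vector $P_{k_{\ell-1}}^T\Phi(s)y_\ell(s)$, where $P_{k_{\ell-1}}$ is the basis of normalized cell vectors. That network has spectrum in $[1,\kappa]$, and $D\leq2$ for a single round. Summing over the rounds gives $\Psi_v(s)\lesssim\sum_\ell\|y_\ell(s)\|^2$ outside $\mathcal D$.

The remaining sum calls for a quasi-orthogonality estimate of the type in [9], with a specific exponent. Take $\|v\|=1$ and apply Lemma 3 with $X=\{x:d(x)\geq1+\sigma\}$, so that $p=1-h_2(s)$. By Lemma 1(b), the integrals $\int_X\|y_\ell\|^2d\nu_s$ sum to at most $(1+\sigma)^{-2}$. Hölder's inequality yields $\sum_\ell\|y_\ell(s)\|^2\lesssim L^{1-p}$. Thus, for all $v$,

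$$
\Psi_v(s)\lesssim L^{h_2(s)}\|v\|^2. \tag{8}
$$

*The state error.* Let $b$ be a column of $B$ and $y=(R_0-R_N)b$. For $x>0$, Lemma 1(a) and the maximum modulus principle give

$$
\|y(x)\|^2\leq y(x)^T\Phi(x)y(x)=b^T(R_0-R_N)(x)b\leq J .
$$

Lemma 3 with $X=(0,\infty)$ and $p=1/2$ then gives $\|y(j\omega)\|^2\lesssim\sqrt J$ for all $\omega$.

*The contour.* For $0<t<1$, let $\Gamma_t=\{s:|s+1|=t|s-1|\}$. These circles lie in the open left half-plane. As $t\uparrow1$ they approach the extended imaginary axis on the Riemann sphere. Fix $t_0$ such that $\Gamma_{t_0}$ encloses $\mathcal D$. Then $\|y\|\lesssim1$ on $\Gamma_{t_0}$, and the three-circles theorem in the variable $(s+1)/(s-1)$ gives

$$
\|y(s)\|^2\lesssim J^{\frac12(1-\ln t/\ln t_0)}\qquad\text{on }\Gamma_t,\quad t_0<t<1 .
$$

As unsigned angles, $h_1$ and $h_2$ are continuous on the sphere outside $\mathcal D$. Also $J\leq2$. We can therefore fix $t$, depending only on $\kappa$ and $\delta$, such that on $\Gamma_t$

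$$
h_1\leq\beta+\delta,\qquad h_2\leq\alpha+\delta,\qquad \|y\|^2\lesssim J^{1/2-\delta}.
$$

As in (7), $\Psi_b(s)=\Psi_v(s)$ for $v=\Phi(s)y(s)$. Lemma 1(c), (6) and (8) now give

$$
\sum_k\|E_k(s)\|\lesssim\sum_b\Psi_b(s)\lesssim m\,\Xi\,J^{1/2-\delta}\qquad\text{on }\Gamma_t .
$$

Each $E_k$ is strictly proper with poles inside $\Gamma_t$, and $\Gamma_t$ has positive distance from the imaginary axis. Cauchy's formula gives $\|E_k\|_\infty\lesssim\oint_{\Gamma_t}\|E_k(s)\|\,|ds|$. Summing over $k$ completes the proof. ∎

Theorem 3 relates the two design problems of [1] when both are restricted to graph contractions. Call a partition *admissible* if its cells are connected and every interface node is a cell. Let $J_r^\star$ be the least error of an admissible partition with $r$ cells, assuming one exists. Let $V_r^\star$ be the least $U$ over sequences of edge merges that end in such a partition.

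**Corollary 1 (The sequence bound as a design objective).** Under the assumptions of Theorem 3, and independently of $n$ and $r$,

$$
\frac{J_r^\star}{\|\Sigma\|_\infty}\leq\frac{V_r^\star}{\|\Sigma\|_\infty}\lesssim m\Big(\frac{J_r^\star}{\|\Sigma\|_\infty}\Big)^{1/2-\delta}.
$$

*Proof.* The first inequality follows from $J\leq U$. For the second, reach an optimal partition in one round of edge merges and apply Theorem 3 with $L=1$. ∎

## V. Lower Bounds

We first construct general projections whose step errors are large but nearly cancel in pairs. We then simulate each such projection by one round of merges.

Fix $\kappa>1$ and $\delta\in(0,\alpha)$, and put $\lambda_0=(\kappa+1)/2$. Choose $0<u<\rho<(\kappa-1)/2$ so that

$$
\alpha':=\tfrac1\pi\arcsin(u/\lambda_0)>\alpha-\delta .
$$

Set $\lambda_\pm=\lambda_0\pm u$ and $s_0=j\sqrt{\lambda_-\lambda_+}$, and define $\gamma>0$ by $\rho+2\gamma=(\kappa-1)/2$.

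### A. General Singleton Projections

**Lemma 4 (A self-similar sequence).** For every $a\in(0,1)$ there are a separable real Hilbert space $\mathcal X_0$, a self-adjoint operator $\mathsf H$ with spectrum in $[\lambda_-,\lambda_+]$, a unit vector $b$, and closed subspaces $\mathcal X_0\supset\mathcal X_1\supset\cdots$, each of codimension one in its predecessor, with the following property. Let $g_k$ be the transfer function of the system $\langle b,(s+\mathsf H)^{-1}b\rangle$ projected orthogonally onto $\mathcal X_k$. For every even $L\leq1/a$,

$$
\|g_0-g_L\|_\infty\leq La,\qquad \sum_{k=1}^L|g_{k-1}(s_0)-g_k(s_0)|\gtrsim La^{1-\alpha'}. \tag{9}
$$

The proof is in Appendix B. Let $\mathsf P_k$ be the orthogonal projector onto $\mathcal X_k$, and put $\mathsf S=(\lambda_0-\mathsf H)/\rho$, so that $\|\mathsf S\|<1$. On the imaginary axis,

$$
g_k(s)=\sum_{l\geq0}\frac{\rho^l\,\langle b,b_{k,l}\rangle}{(s+\lambda_0)^{l+1}},\qquad b_{k,l}=(\mathsf P_k\mathsf S)^l\mathsf P_kb\in\mathcal X_k. \tag{10}
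$$

In both constructions below, an interior system with projected transfer functions $f_k$ is coupled with strength $\gamma$ to one interface node. A Schur complement gives the full transfer functions $\hat\Sigma^{(k)}=(s+\lambda_0-\gamma^2f_k)^{-1}$, so

$$
\hat\Sigma^{(k)}-\hat\Sigma^{(l)}=\gamma^2\,\hat\Sigma^{(k)}\hat\Sigma^{(l)}(f_k-f_l). \tag{11}
$$

We will have $|f_k|\leq4$ and $|\hat\Sigma^{(k)}|\leq1$ on the imaginary axis. Hence the modulus of (11) is $\lesssim|f_k-f_l|$ there, and it is $\gtrsim|f_k-f_l|$ at $s_0$.

**Proposition 2 (Power growth for projections).** For every $N\geq2$ there is an RC network with one interface node and condition number at most $\kappa$, and an interface-invariant singleton sequence of at most $N$ steps, with $U\gtrsim N^{\alpha-\delta}\|\Sigma\|_\infty$.

*Proof.* Assume $N$ is even, and take $a=1/N$ and $L=N$ in Lemma 4. Replace each $\mathcal X_k$ by $(\mathcal X_k\ominus\mathcal X_N)\oplus\mathcal Z$, where $\mathcal Z\subset\mathcal X_N$ is finite dimensional. As $\mathcal Z$ exhausts $\mathcal X_N$, the projectors converge strongly. By (10), the lower bound in (9) persists for large $\mathcal Z$.

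Compress $\mathsf H$ and $b$ to the new $\mathcal X_0$, and set

$$
H=\begin{bmatrix}\lambda_0&-\gamma b^T\\-\gamma b&\mathsf H\end{bmatrix}.
$$

The first coordinate is the interface and is retained at every step. The spectrum lies in $[1,\kappa]$, and (11) gives the bound on $U$. Finally, an orthogonal change of interior coordinates makes $\mathsf H$ diagonal and $b\geq0$. Then $H^{-1}\mathbf 1>0$, and the capacitances $c_i=[H^{-1}\mathbf 1]_i^2$ realize the system, up to gain, as a star RC network. ∎

### B. Graph Contractions

**Theorem 4 (Sharpness for rounds).** For every $L\geq2$ and $\varepsilon\in(0,1]$ there is an RC network with one interface node and condition number at most $\kappa$, and an interface-invariant sequence of edge merges in at most $L$ rounds, such that

$$
J\leq\varepsilon\|\Sigma\|_\infty,\qquad U\gtrsim\Big(\frac L\varepsilon\Big)^{\alpha-\delta}\varepsilon\,\|\Sigma\|_\infty,\qquad \ln n\lesssim L\ln^2\frac L\varepsilon .
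$$

*Proof.* Assume $L$ is even. Apply Lemma 4 with $a=a_0\varepsilon/L$, and put $\tau=\ln(1/a)$. The small constant $a_0$ is fixed in the last step, and the implied constants before that point do not depend on it.

*Gaussian variables.* Let $\xi,\xi'$ be jointly Gaussian centered linear processes indexed by $\mathcal X_0$. Each has covariance $\langle f,g\rangle$, and $\mathbb E[\xi(f)\xi'(g)]=\langle f,\mathsf Sg\rangle$. The Mehler operator $\mathsf K\varphi=\mathbb E[\varphi(\xi')\mid\xi]$ is a self-adjoint, positivity-preserving contraction of $L^2$. It satisfies $\mathsf K1=1$ and $\mathsf K\xi(f)=\xi(\mathsf Sf)$; see [15].

*Partitions.* Let $[x]$ be $x$ clipped to $[-\tau,\tau]$ and rounded toward zero to a multiple of $a^2$. For small $a_0$, the Gaussian tail bound gives

$$
\|[\xi(f)]-\xi(f)\|_{L^2}\leq2a^2\qquad\text{whenever }\|f\|\leq1 .
$$

Choose $l_0\lesssim\tau$ with $(\rho/\lambda_0)^{l_0}\leq a^2$. For $0\leq k\leq L$, let $\mathcal F_k$ be the finite $\sigma$-algebra generated by the variables $[\xi(b_{i,l})]$ with $k\leq i\leq L$ and $0\leq l\leq l_0$. Then $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L$. Write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$.

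The variable $\xi(f-\mathsf P_kf)$ is independent of $\mathcal F_k$, so $\mathbb E_k\xi(f)=\mathbb E_k\xi(\mathsf P_kf)$. Conditional expectation is the best $\mathcal F_k$-measurable approximation, so $\|\mathbb E_k\xi(b_{k,l})-\xi(b_{k,l})\|_{L^2}\leq2a^2$ for $l\leq l_0$. Induction on $l$ gives

$$
\big\|(\mathbb E_k\mathsf K)^l\,\mathbb E_k\big([\xi(b)]\big)-\xi(b_{k,l})\big\|_{L^2}\leq2(l+2)a^2,\qquad l\leq l_0. \tag{12}
$$

*The network.* Put $\chi=1+[\xi(b)]/\tau$. It is $\mathcal F_0$-measurable, takes values in $[0,2]$, and has mean $1$. The interior nodes are the atoms of $\mathcal F_0$ of positive probability, with their probabilities as capacitances. The interface node has capacitance $1$. An interior temperature field is then an $\mathcal F_0$-measurable variable $T$. With interface temperature $\theta$, define $G$ by the quadratic form

$$
\lambda_0\theta^2-2\gamma\theta\,\mathbb E[\chi T]+\lambda_0\mathbb E[T^2]-\rho\,\mathbb E[T\,\mathsf KT].
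$$

Its off-diagonal entries are nonpositive. Its row sums are $\lambda_0-\gamma>0$ and $c_i(\lambda_0-\rho-\gamma\chi_i)>0$. Moreover $\|H-\lambda_0I\|\leq\rho+2\gamma$, so the spectrum of $H$ lies in $[1,\kappa]$.

Because $\|\mathsf S\|<1$, the joint law of $\xi$ and $\xi'$ on any finite-dimensional subspace is nondegenerate. Hence every two interior nodes are adjacent. We can thus pass from the atoms of $\mathcal F_{k-1}$ to those of $\mathcal F_k$ in one round of edge merges that avoid the interface.

*The errors.* After round $k$, the interior transfer function is

$$
f_k(s)=\sum_{l\geq0}\frac{\rho^l\,\mathbb E[\chi\,(\mathbb E_k\mathsf K)^l\mathbb E_k\chi]}{(s+\lambda_0)^{l+1}}
=\frac1{s+\lambda_0-\rho}+\frac{g_k(s)}{\tau^2}+O(a^2),
$$

uniformly on the imaginary axis. Here we used (10), (12), the choice of $l_0$, and the fact that $\mathbb E_k$ and $\mathsf K$ preserve constants and means.

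By (9) and (11), $J\lesssim La=a_0\varepsilon$. The triangle inequality within each round gives

$$
U\gtrsim\sum_{k=1}^L|f_{k-1}(s_0)-f_k(s_0)|\gtrsim L\big(\tau^{-2}a^{1-\alpha'}-O(a^2)\big).
$$

Since $\alpha'>\alpha-\delta$, a sufficiently small $a_0=a_0(\kappa,\delta)$ gives both error bounds. Finally, $\mathcal F_0$ has $O(L\tau)$ generators with at most $2\tau a^{-2}+1$ values each, so $\ln n\lesssim L\tau^2$. ∎

**Remark 2 (What is sharp).** Theorems 3 and 4 show that, for fixed $\kappa$ and one interface node, the worst case of $U/\|\Sigma\|_\infty$ over $L$ rounds is $L^{\alpha+o(1)}$. Taking $L=2$ shows that the exponent of $J$ in Theorem 3 cannot exceed $1-\alpha$, which tends to $1/2$ as $\kappa\to\infty$. Taking $\varepsilon=1$ gives arbitrarily large networks with $U\gtrsim(\ln n)^{\alpha-2\delta}\|\Sigma\|_\infty$. For unrestricted merge orders, the optimal exponent of $\ln N$ therefore lies in $[\alpha,\beta]$.

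## VI. Conclusions

For RC networks with bounded condition number and a fixed collocated interface, the worst-case growth of the sequence bound depends on the type of step. It is polynomial for general projections, at most logarithmic for merges, and bounded for merges performed in one round. For $L$ rounds the growth exponent is $\alpha$, the largest angle under which the interval of poles is seen from the imaginary axis, divided by $\pi$.

We have not determined the exponent of $\ln N$ for unrestricted orders within $[\alpha,\beta]$, nor the best exponent of $J$ at fixed $\kappa$. Example 1 shows that the constants must depend on $\kappa$, but we do not know whether the factor $\kappa$ in Theorem 2 can be made polylogarithmic. Such an improvement would be needed for the bound to be numerically useful on very stiff networks. Directed networks are not covered, since Theorem 1 uses symmetry.

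## Appendix A. Proof of Lemma 3

Choose a unit vector $e$ with $e^*y(s)=\|y(s)\|$, and let $f=e^*y$. We may assume $f\not\equiv0$. By the spectral theorem and the Cauchy–Schwarz inequality,

$$
f(z)=\sum_i\frac{r_i}{z+\lambda_i},\qquad \lambda_i\in[1,\kappa],\qquad \sum_i|r_i|\leq2 .
$$

Suppose first that all $r_i\geq0$. Then $jf$ has positive real part in the upper half-plane. Thus $\operatorname{Re}\sqrt{jf}$ is positive, harmonic, and at least $|f|^{1/2}/\sqrt2$. A positive harmonic function dominates the Poisson integral of its boundary values, so

$$
\int|f|^{1/2}d\nu_s\leq\sqrt2\,|f(s)|^{1/2}\leq2/\sqrt{d(s)} .
$$

In general, splitting the $r_i$ into four nonnegative parts gives $\int|f|^{1/2}d\nu_s\leq8/\sqrt{d(s)}$.

For any $\zeta\in\mathbb C$ we have $\log|s-\zeta|\leq\int\log|x-\zeta|\,d\nu_s(x)$, with equality for real $\zeta$. Since $f$ is rational with real poles, $\log|f(s)|^2\leq\int\log|f|^2d\nu_s$. Use Jensen's inequality on $X$, and $\log|f|^2\leq4|f|^{1/2}$ on its complement. This gives

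$$
\log|f(s)|^2\leq p\log\Big(\frac1p\int_X|f|^2d\nu_s\Big)+\frac{32}{\sqrt{d(s)}} .
$$

The lemma follows from $p^{-p}\leq\exp(1)$ and $|f|\leq\|y\|$. ∎

## Appendix B. Proof of Lemma 4

The construction combines Szegő's extremal problem [13] with the explicit factorization of a Toeplitz symbol that has jumps [16].

Let $\mathcal X_0$ be the Hardy space $H^2$ of the unit disk, with the real inner product $\langle f,g\rangle=\operatorname{Re}\frac1{2\pi}\int f\bar g$ over the circle. Let $b=1$. Define $\mathsf H$ by $\langle f,\mathsf Hg\rangle=\operatorname{Re}\frac1{2\pi}\int\phi f\bar g$, where $\phi=\lambda_+$ on the upper half of the circle and $\phi=\lambda_-$ on the lower half. With $z_0=\sqrt{1-a}$ and $\Theta(z)=(z_0-z)/(1-z_0z)$, put

$$
\mathcal X_{2i}=\Theta^iH^2,\qquad \mathcal X_{2i+1}=\Theta^i\{f\in H^2:\operatorname{Re}f(z_0)=0\}.
$$

Each subspace has real codimension one in its predecessor.

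For real $s\geq0$, define

$$
g(s)=\frac1{\sqrt{(s+\lambda_-)(s+\lambda_+)}},\qquad
W_s(z)=g(s)^{-1/2}\exp\Big(-\frac j{2\pi}\log\frac{s+\lambda_+}{s+\lambda_-}\,\log\frac{1+z}{1-z}\Big).
$$

Both $W_s$ and $1/W_s$ are bounded and analytic in the disk, and $|W_s|^2=s+\phi$ on the circle. The argument of $W_s(z_0)$ is $-\psi(s)$, where

$$
\psi(s)=\frac1{2\pi}\log\frac{s+\lambda_+}{s+\lambda_-}\,\log\frac{1+z_0}{1-z_0}.
$$

The projected transfer function is

$$
g_k(s)=\max_{f\in\mathcal X_k}\big(2\operatorname{Re}f(0)-\|W_sf\|^2\big).
$$

Substituting $f=\Theta^ih/W_s$ turns the objective into $2z_0^i\,g(s)^{1/2}\langle1,h\rangle-\|h\|^2$. For $k=2i$, the function $h\in H^2$ is unconstrained. For $k=2i+1$, it must be orthogonal to the unit vector $e^{-j\psi}\sqrt a/(1-z_0z)$, whose inner product with $1$ is $\sqrt a\cos\psi$. Therefore

$$
g_{2i}=(1-a)^ig,\qquad g_{2i+1}=(1-a)^i\,g\,(1-a\cos^2\psi).
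$$

These identities extend analytically to $\operatorname{Re}s\geq0$. Since $|g|\leq1$ there, the first bound in (9) follows.

The two step errors after $\mathcal X_{2i}$ are $a(1-a)^ig\cos^2\psi$ and $a(1-a)^ig\sin^2\psi$. By (4), the imaginary part of $\log\frac{s_0+\lambda_+}{s_0+\lambda_-}$ has modulus $\pi\alpha'$. Also $(1+z_0)/(1-z_0)\geq1/a$. Hence

$$
|\cos\psi(s_0)|^2+|\sin\psi(s_0)|^2=\cosh\big(2\operatorname{Im}\psi(s_0)\big)\geq\tfrac12a^{-\alpha'} .
$$

Summing over $0\leq i<L/2$, where $(1-a)^i\geq1/2$, gives the second bound in (9). ∎
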